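# Storing Cycles in Hopfield-type Networks with Inexact Transition Conditions: Sharp Stability of the Admissibility Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can generate a rhythm without satisfying the rhythm's transition conditions exactly. Zhang, Dangelmayr and Oprea proved that a binary cycle $\Sigma$ of $N$ neurons is admissible, meaning that these conditions have an exact solution, if and only if the number of nonzero columns of its discrete Fourier transform equals its rank. In this paper their criterion is strengthened to a sharp quantitative relation. We call the difference of the two numbers the defect of $\Sigma$, and determine how large an error in the transition conditions a given defect forces. The criterion holds whenever the error is below $(64N)^{-N/4}$, and the constant $1/4$ is optimal. The least error compatible with defect at least $k$ is $e^{O(N)}N^{-N/(2k+2)}$ for fixed odd $k$. It is $N^{-(1+o(1))(N+k)/(2k)}$ if $k\to\infty$ and $\log k\le N^{o(1)}$. Consequently, the largest defect at error $N^{-\alpha}$ is asymptotic to $N/(2\alpha-1)$ if $\alpha>1/2$, whereas it is superpolynomial if $\alpha<1/2$. Extremal cycles are constructed from Hadamard matrices and from rings of prime lengths.

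## 1. Introduction

Hopfield-type networks are standard models of associative memory (Hopfield, 1982). With asymmetric connections they can store cycles of patterns, and so serve as models for the circuits that drive rhythmic movements. Since synaptic weights are never known exactly, it matters which consequences of a storage condition survive when the condition holds only approximately.

A cycle is a binary $N\times p$ matrix $\Sigma$. Its transition conditions are $\mathbf J\Sigma=\Sigma\mathbf P$, where $\mathbf J$ is the connectivity matrix and $\mathbf P$ is the cyclic shift. Personnaz et al. (1986) solved equations of this type with the pseudoinverse, and Gencic et al. (1990) used the solution in continuous-time networks. Zhang et al. (2013a, Theorem 1) showed that a solution exists if and only if the number $s$ of nonzero columns of the Fourier transform of $\Sigma$ equals $r=\operatorname{rank}(\Sigma)$. The resulting dynamics were studied by Zhang et al. (2013b) and Chossat and Krupa (2016). At the other extreme, one may require only that $\mathbf J\Sigma$ have the correct signs. Muscinelli et al. (2017) obtained cycles of length $2^N$ in this setting, and Kumar et al. (2026) constructed superpolynomially many long cycles that are robust to noise.

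In this paper we study the range between these two requirements. Let $\varepsilon$ be the smallest possible entrywise error in the transition conditions. The criterion of Zhang et al. says that $\varepsilon=0$ exactly when $s-r=0$. We bound $\varepsilon$ from below in terms of $r$ and $s-r$, independently of the cycle length, and construct cycles that attain the bounds asymptotically. We know of no earlier quantitative form of the criterion.

The closest mathematical results concern ill-conditioned binary matrices. Hadamard's inequality bounds the inverse of such a matrix of order $n$ by $n^{n/2+o(n)}$. Alon and Vu (1997), building on Håstad (1994), showed that this order is attained. One might therefore expect the smallest nonzero error to be about $N^{-N/2}$. We find that it is about $N^{-N/4}$, because the cyclic symmetry always produces a second near-dependence among the rows and their shifts. Another threshold occurs near $N^{-1/2}$, where the possible defect changes from linear to superpolynomial. The same scale governs the rank of perturbed identity matrices (Alon, 2009).

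Section 2 introduces the transition error. The quantitative criterion is formulated and proved in Section 3 (Theorem 1). Section 4 contains the constructions, from which the sharp error–defect relations are derived in Section 5 (Theorems 2 and 3). Section 6 discusses the cases that remain open.

## 2. Pseudoinverse Learning Rule and Transition Errors

A *binary* vector has entries $\pm1$, and a *cycle* is a binary $N\times p$ matrix $\Sigma=(\xi^{(0)},\dots,\xi^{(p-1)})$. Its columns are the *patterns*. Its rows are regarded as functions of $t\in\mathbb Z_p$, on which the orthogonal matrix $\mathbf P$ acts by $(\eta\mathbf P)(t)=\eta(t+1)$. The row space of $\Sigma$ is denoted by $\mathcal U$.

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_t$ for the standard unit vectors, $|\cdot|$ for the Euclidean norm, and $\operatorname{dist}$ for distance in the maximum norm. Logarithms are natural.

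**Definition 1.** The *transition error* of a cycle with rows $\eta_1,\dots,\eta_N$ is
$$
\varepsilon(\Sigma)=\min_{\mathbf J\in\mathbb R^{N\times N}}\ \max_{i,t}\,\bigl|(\mathbf J\Sigma-\Sigma\mathbf P)_{it}\bigr|=\max_i\operatorname{dist}(\eta_i\mathbf P,\mathcal U).
$$
The cycle is *admissible* if $\varepsilon(\Sigma)=0$.

The choice $\mathbf J=0$ gives $\varepsilon(\Sigma)\le1$. By rescaling $\mathbf J$, one sees that $\varepsilon(\Sigma)<1$ if and only if some discrete network $\xi\mapsto\operatorname{sgn}(\mathbf J\xi)$ traverses the cycle with nonzero local fields. Thus $\varepsilon$ interpolates between admissibility and storage by threshold neurons.

**Remark 1.** The pseudoinverse rule $\mathbf J=\Sigma\mathbf P\Sigma^+$ minimizes the Euclidean norm of each row of $\mathbf J\Sigma-\Sigma\mathbf P$. Its largest entrywise error $\varepsilon^+$ therefore satisfies $\varepsilon\le\varepsilon^+\le\sqrt p\,\varepsilon$. In particular, all our lower bounds on the error apply to this rule.

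## 3. Nearly Admissible Cycles and the Fourier Defect

Let $V=(e^{2\pi\mathbf i jt/p})_{t,j}$ and $\hat\Sigma=\Sigma V$.

**Definition 2.** Let $r=\operatorname{rank}(\Sigma)$, and let $s$ be the number of nonzero columns of $\hat\Sigma$. The *defect* of $\Sigma$ is $d(\Sigma)=s-r$.

Let $\mathcal W$ be the span of all cyclic shifts of the rows of $\Sigma$. The following observation restates the eigenspace argument of Zhang et al. (2013a) and gives the defect a network interpretation.

**Proposition 1.** *We have $\dim\mathcal W=s$. The defect is the least number of neurons (binary rows) that must be added to $\Sigma$ to obtain an admissible cycle.*

*Proof.* The space $\mathcal W$ is the smallest $\mathbf P$-invariant space containing $\mathcal U$. The eigenvalues of $\mathbf P$ are simple, so the complexification of $\mathcal W$ is the sum of the eigenlines in which some row has a nonzero component. There are $s$ of these.

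A cycle is admissible exactly when its row space is invariant. The row space of an admissible extension must therefore contain $\mathcal W$. Conversely, $s-r$ shifts of rows suffice to extend $\mathcal U$ to $\mathcal W$. ∎

For the rest of this section put $\varepsilon=\varepsilon(\Sigma)$ and $d=d(\Sigma)$. Fix an optimal $\mathbf J$, and let $E=\mathbf J\Sigma-\Sigma\mathbf P$. Then
$$
\Sigma\mathbf P^{\nu+1}=\mathbf J\Sigma\mathbf P^{\nu}-E\mathbf P^{\nu}\qquad(\nu\ge0),\tag{1}
$$
and the entries of $E\mathbf P^\nu$ have modulus at most $\varepsilon$.

**Lemma 1.** *The space $\mathcal W$ has a binary basis $w_1,\dots,w_s$ such that $w_1,\dots,w_r$ are rows of $\Sigma$ and*
$$
\operatorname{dist}(w_i,\operatorname{span}\{w_1,\dots,w_{i-1}\})\le\varepsilon\qquad(i>r).
$$

*Proof.* List the rows of $\Sigma,\Sigma\mathbf P,\Sigma\mathbf P^2,\dots$ in this order, and retain each row that is independent of its predecessors. When a row of $\Sigma\mathbf P^{\nu+1}$ is retained, all rows of $\Sigma\mathbf P^\nu$ already lie in the span. Now apply (1). ∎

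The next lemma is the classical determinant estimate.

**Lemma 2.** *Let $w_1,\dots,w_m$ be linearly independent binary vectors with $\operatorname{dist}(w_i,\operatorname{span}\{w_1,\dots,w_{i-1}\})\le\delta_i$. Then $\delta_1\cdots\delta_m\ge2^{m-1}m^{-m/2}$.*

*Proof.* Restrict the vectors to $m$ coordinates on which their determinant is nonzero. Subtracting the first row from the others shows that this determinant is a multiple of $2^{m-1}$. On the other hand, a unipotent triangular transformation makes the $i$-th row have Euclidean norm at most $\sqrt m\,\delta_i$ for every $i$. Hadamard's inequality gives the claim. ∎

When the defect is odd, there is an additional near-dependence among the rows of $\Sigma$ itself.

**Lemma 3.** *If $d$ is odd, then one of $w_1,\dots,w_r$ lies within Euclidean distance $rp^{5/2}\varepsilon$ of the span of the other $r-1$.*

*Proof.* The space $\mathcal K=\mathcal W\cap\mathcal U^\perp$ has odd dimension. Hence $\mathbf P^{-1}$ followed by orthogonal projection onto $\mathcal K$ has a real eigenvalue $\lambda$ on $\mathcal K$, with a unit eigenvector $c$. Since $\mathcal W$ is invariant,
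$$
c\mathbf P^{-1}=\lambda c+u,\qquad u\in\mathcal U,\qquad |u|^2=1-\lambda^2 .
$$
As $c\perp\mathcal U$, every row $\eta$ of $\Sigma$ satisfies
$$
|\langle\eta,u\rangle|=|\langle\eta\mathbf P,c\rangle|\le\sqrt p\,\varepsilon.\tag{2}
$$

We claim that $|u|\ge p^{-2}$. Choose $\sigma=\pm1$ with $\sigma\lambda=|\lambda|$. Write $c=c_0+c_1$, where $c_0$ is the orthogonal projection of $c$ onto $\ker(\mathbf P-\sigma I)$. Every $p$-th root of unity other than $\sigma$ is at distance at least $2\sin(\pi/(2p))\ge2/p$ from $\sigma$. Thus
$$
\frac4{p^2}|c_1|^2\le|c\mathbf P^{-1}-\sigma c|^2=2-2|\lambda|\le2|u|^2.\tag{3}
$$

Suppose that $c_0\ne0$. Then $c_0$ is a multiple of the binary eigenvector $v=(\sigma^t)_t$. The projection is a polynomial in $\mathbf P$, so $v\in\mathcal W$. If all rows of $\Sigma$ were orthogonal to $v$, then all their shifts would be too, which is impossible. For some row $\eta$, therefore, $\langle\eta,v\rangle$ is a nonzero integer. Since $\langle\eta,c\rangle=0$,
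$$
|c_0|/\sqrt p\le|\langle\eta,c_0\rangle|=|\langle\eta,c_1\rangle|\le\sqrt p\,|c_1|.
$$
Hence $|c_0|\le p|c_1|$, which also holds if $c_0=0$. With (3) we obtain
$$
1=|c_0|^2+|c_1|^2\le2p^2|c_1|^2\le p^4|u|^2,
$$
as claimed.

Let $\Sigma_0$ have rows $w_1,\dots,w_r$. The unit vector $u/|u|$ lies in its row space, so by (2) its $r$-th singular value is at most $\sqrt r\,p^{5/2}\varepsilon$. There is thus a unit vector $a\in\mathbb R^r$ with $|a\Sigma_0|\le\sqrt r\,p^{5/2}\varepsilon$. Dividing by an entry of $a$ of modulus at least $r^{-1/2}$ proves the lemma. ∎

**Theorem 1 (Quantitative Admissibility Criterion).** *Let $\Sigma$ be a cycle of any length, with rank $r$, defect $d=s-r$ and transition error $\varepsilon$.*

*(a) For every integer $j$ with $1\le j\le d$,*
$$
\varepsilon^j\ge2^{r+j-1}(r+j)^{-(r+j)/2}.
$$

*(b) If $d$ is odd, then $\varepsilon^{d+1}\ge(32s)^{-(s-1)/2}$.*

*(c) The following are equivalent: $\Sigma$ is admissible; $\hat\Sigma$ has exactly $r$ nonzero columns; $\varepsilon<(64r)^{-r/4}$.*

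*Proof.* (a) Apply Lemma 2 to the first $r+j$ vectors of Lemma 1. Take $\delta_i=1$ for $i\le r$ and $\delta_i=\varepsilon$ otherwise.

(b) We may assume that $\varepsilon<1$. Repeating a cycle changes none of $r$, $\dim\mathcal W$ and $\varepsilon$, so we may also assume that $p$ is the least period. Since $\xi^{(t+1)}=\operatorname{sgn}(\mathbf J\xi^{(t)})$, the $p$ patterns are then distinct. Each is determined by its entries in $r$ independent rows, so $p\le2^r$.

Reorder $w_1,\dots,w_r$ so that the vector supplied by Lemma 3 is $w_r$. Lemma 2 gives
$$
rp^{5/2}\varepsilon^{d+1}\ge2^{s-1}s^{-s/2}.
$$
Now use $p^{5/2}\le32^{(s-1)/2}$ and $r\sqrt s\le(s-1)\sqrt s\le2^{s-1}$.

(c) The first two conditions are equivalent by Proposition 1, and they imply the third. If $d=1$, then (b) gives $\varepsilon^2\ge(32(r+1))^{-r/2}\ge(64r)^{-r/2}$. If $d\ge2$, then (a) with $j=2$ gives $\varepsilon^2\ge(r+2)^{-r/2}\ge(64r)^{-r/2}$. Hence the third condition forces $d=0$. ∎

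For larger errors we use a pigeonhole argument of the kind familiar from Siegel's lemma.

**Proposition 2.** *If $j$ is a positive integer with $2j\varepsilon<1$, then $s\le j(j+1)^{r/j}$.*

*Proof.* We may assume that $s\ge j$. Choose a set $I$ of $s$ times such that the restriction $\mathcal W\to\mathbb R^I$ is bijective. Suppose that two different $j$-subsets of $I$ have the same sum of patterns. The difference $c$ of their indicator vectors satisfies $\Sigma c^T=0$.

If $\Sigma\mathbf P^\nu c^T=0$, then by (1) the integer vector $\Sigma\mathbf P^{\nu+1}c^T$ has entries of modulus at most $2j\varepsilon<1$, so it vanishes too. By induction $c\perp\mathcal W$, contradicting the choice of $I$.

A sum of $j$ patterns is determined by $r$ of its entries, each of which has at most $j+1$ possible values. Thus $(s/j)^j\le\binom sj\le(j+1)^r$. ∎

## 4. Construction of Cycles

It is convenient to construct row spaces from vectors with entries $0$ and $1$.

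**Lemma 4.** *Suppose that $\mathcal U\subseteq\mathbb R^p$ contains $\mathbf 1$ and is spanned by $0/1$-vectors $f$ with $\operatorname{dist}(f\mathbf P,\mathcal U)\le\delta$. Then $\mathcal U$ is the row space of a cycle with $\dim\mathcal U$ neurons and transition error at most $2\delta$.*

*Proof.* Choose a basis of $\mathcal U$ among $\mathbf 1$ and the vectors $2f-\mathbf 1$. ∎

### 4.1. Ladder Cycles

**Definition 3.** A *ladder* of size $m$, depth $L$ and step $\delta$ is a chain of subspaces $X_0\subseteq\dots\subseteq X_L=\mathbb R^m$ such that

(a) $X_0$ is spanned by $0/1$-vectors;

(b) for $j\ge1$, $X_j$ is spanned by $X_{j-1}$ and $0/1$-vectors $f$ with $\operatorname{dist}(f,X_{j-1})\le\delta$.

Its *width* is $\kappa=m-\dim X_0$.

**Proposition 3.** *Given such a ladder and an integer $T\ge1$, there is a cycle of length $(T+L)(m+1)$ with*
$$
N\le T(m+1-\kappa)+L(m+1),\qquad d\ge T\kappa,\qquad\varepsilon\le2\delta .
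$$

*Proof.* Put $X_j'=(X_j\times\{0\})+\mathbb R\mathbf 1\subseteq\mathbb R^{m+1}$. These spaces form a ladder with the same width and step, and they all contain $\mathbf 1$. Let $M=T+L$ and $p=M(m+1)$, and set
$$
Y_0=\dots=Y_{T-1}=X_0',\qquad Y_{T-1+j}=X_j'\quad(1\le j\le L).
$$
For $f\in\mathbb R^{m+1}$ and $0\le j<M$, let $f^{[j]}\in\mathbb R^p$ take the value $f(x)$ at time $Mx+j$ for $0\le x\le m$, and vanish at all other times. Define $\mathcal U=\bigoplus_jY_j^{[j]}$. This space contains $\mathbf 1$ and every vector supported on the residue class $M-1$ modulo $M$.

For $j\ge1$ we have $f^{[j]}\mathbf P=f^{[j-1]}$, and $Y_j$ is spanned by $0/1$-vectors within distance $\delta$ of $Y_{j-1}$. The vector $f^{[0]}\mathbf P$ is supported on the class $M-1$, so it belongs to $\mathcal U$. Lemma 4 therefore applies.

Since $\mathcal U$ contains a standard unit vector, $\mathcal W=\mathbb R^p$. Hence $d=\sum_j\operatorname{codim}Y_j\ge T\kappa$ and $N=p-d$. ∎

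To build ladders, we identify vectors with linear forms in $m$ variables, and write $F\equiv G$ if $F-G\in X_0$. To *balance* a list $x=(x_1,\dots,x_h)^T$ of variables, we introduce three new variables $g,g',g''$ and include
$$
g+g'+\sum_jx_j,\qquad g+g'',\qquad g'+g''
$$
among the generators of $X_0$. Then $g\equiv g'\equiv-g''\equiv-\frac12\sum_jx_j$. For every binary $h\times h$ matrix $H$ it follows that
$$
\tfrac12(Hx)_i\equiv g+\sum_{j:\,H_{ij}=1}x_j,\tag{4}
$$
and the right-hand side is a $0/1$-form. The facts about Hadamard matrices and primes used below are listed in the appendix.

### 4.2. Ladders with Feedback

The first construction amplifies $n$ variables simultaneously and feeds the outputs back into shifted inputs. For $\kappa=1$, its order of amplification is that already obtained by Håstad (1994) and Alon and Vu (1997). We need arbitrary widths.

**Proposition 4.** *Let $n$ be the order of a Hadamard matrix $H$, and let $1\le\kappa\le n$. There is a ladder of size $2n+\kappa+6$, depth $1$, width $\kappa$ and step $(4/n)^{\lfloor n/\kappa\rfloor}$.*

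*Proof.* Take variables $x_1,\dots,x_{n+\kappa},z_1,\dots,z_n$, and balance $x=(x_1,\dots,x_n)^T$ and $z=(z_1,\dots,z_n)^T$. By (4), the relations
$$
z_i+\tfrac12(Hx)_i\equiv0,\qquad x_{i+\kappa}+\tfrac12(H^Tz)_i\equiv0\qquad(1\le i\le n)
$$
can be imposed by $2n$ further $0/1$-generators of $X_0$. Since $H^TH=nI$, they imply $x_{i+\kappa}\equiv(n/4)x_i$ for $i\le n$.

Every variable is therefore congruent to a combination of $x_1,\dots,x_\kappa$. There are $2n+6$ generators, so the width is exactly $\kappa$. With $\ell=\lfloor n/\kappa\rfloor$ we have
$$
x_i-(4/n)^\ell x_{i+\ell\kappa}\in X_0\qquad(1\le i\le\kappa),
$$
which gives the stated step. ∎

Propositions 3 and 4 yield, for every $T\ge1$, a cycle with
$$
N\le(T+1)(2n+7)+\kappa,\qquad d\ge T\kappa,\qquad\varepsilon\le2(4/n)^{\lfloor n/\kappa\rfloor}.\tag{5}
$$

**Example 1.** Taking $n=32$ and $T=\kappa=1$ gives an inadmissible $143\times144$ cycle whose transition conditions can be met to within $2^{-95}$.

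### 4.3. Feedforward Ladders

When the defect is proportional to $N$, Proposition 4 no longer gives the optimal exponent. We instead divide the amplification evenly among several layers. We then spread the errors over all coordinates by a random sign projection, as in the Johnson–Lindenstrauss lemma (see Achlioptas, 2003).

**Proposition 5.** *Fix positive integers $a,b$, and let $n=h^b$, where $h\to\infty$ through powers of two. There are ladders of depth $b$ with*
$$
m=(a+b+o(1))n,\qquad\kappa=(b+o(1))n,\qquad\delta=O\bigl(n^{-(a+b)/(2b)}\log n\bigr).
$$

*Proof.* For $1\le\nu\le b$, let $A_\nu$ be the block-diagonal $n\times n$ matrix whose blocks are $\frac12$ times a Hadamard matrix of order $h^\nu$. Thus $A_\nu$ is $\frac12h^{\nu/2}$ times an orthogonal matrix. For $1\le j\le b$, write
$$
ja=i_jb+\nu_j,\qquad0\le i_j<a,\quad1\le\nu_j\le b .
$$

Take lists $z_0,\dots,z_{a-1},y_1,\dots,y_b$ of $n$ variables each, and put $z_a=0$. Balance $z_1,\dots,z_{a-1}$, and balance each of the consecutive blocks of length $h^{\nu_j}$ into which $y_j$ is divided. This adds $O(n/h)$ variables. Impose the relations
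$$
z_i+A_bz_{i+1}+\sum_{j:\,i_j=i}A_{\nu_j}y_j\equiv0\qquad(0\le i<a).\tag{6}
$$
The summands involve disjoint sets of variables, so (4) turns (6) into $an$ generators with coefficients $0$ and $1$. There are $m-bn$ generators altogether, and every variable is congruent to a combination of the $y$-variables. Hence $\operatorname{codim}X_0=bn$.

Eliminating $z_1,\dots,z_{a-1}$ gives
$$
z_0\equiv\sum_{j=1}^b(-1)^{i_j+1}A_b^{i_j}A_{\nu_j}y_j=\sum_{j=1}^b\gamma_jO_jy_j,\qquad\gamma_j=2^{-i_j-1}h^{ja/2},
$$
with orthogonal matrices $O_j$. Modulo $X_0$ and the variables in $y_{j+1},\dots,y_b$, the list $y_j$ is therefore congruent to
$$
\gamma_j^{-1}O_j^T\Bigl(z_0-\sum_{l<j}\gamma_lO_ly_l\Bigr).\tag{7}
$$
Each component $F$ of (7), viewed as a vector in $\mathbb R^m$, satisfies
$$
|F|=\gamma_j^{-1}\Bigl(1+\sum_{l<j}\gamma_l^2\Bigr)^{1/2}\le\beta:=2^a\sqrt b\;n^{-a/(2b)} .
$$

Let $\ell=\lceil n/\log n\rceil$, and let $R$ be an $\ell\times m$ matrix of independent uniform signs. The $\mu$-th coordinate of $F'=F-\ell^{-1}FR^TR$ is
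$$
-\frac1\ell\sum_{i=1}^{\ell}\sum_{l\ne\mu}R_{i\mu}R_{il}F_l .
$$
For fixed $\mu$, the products $R_{i\mu}R_{il}$ are independent uniform signs. By Hoeffding's inequality, this coordinate exceeds $\delta:=\beta\sqrt{6\log m/\ell}$ in modulus with probability at most $2m^{-3}$. There are at most $m^2$ pairs $(F,\mu)$. We can thus fix $R$ such that every coordinate of every $F'$ has modulus at most $\delta$.

Enlarge $X_0$ by $\mathbf 1$ and the $0/1$-vectors $(\mathbf 1+R_i)/2$, where the $R_i$ are the rows of $R$. Its codimension drops by at most $\ell+1=o(n)$, and it now contains every $F-F'$. Let $X_i$ be spanned by this enlarged space and the variables in $y_{b-i+1},\dots,y_b$. Each variable in $y_j$ differs from some $F'$ by an element of $X_{b-j}$. These spaces therefore form a ladder of step $\delta$, and $\delta$ has the stated order. ∎

### 4.4. Clock Cycles

Rings of different lengths are a familiar source of long periods (see, e.g., Kumar et al., 2026). We reset such rings at a prescribed time. That time is recognized from its residues modulo small primes, as in fingerprinting (Karp and Rabin, 1987). Below, $q$ runs over primes, and $\vartheta(Q)=\sum_{q\le Q}\log q$.

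**Definition 4.** A *clock* of length $p$, size $n$ and step $\delta$ is a space $\mathcal U\subseteq\mathbb R^p$ of dimension at most $n$ that contains $\mathbf e_0$ and satisfies the hypotheses of Lemma 4.

The cycle associated with a clock has $\mathcal W=\mathbb R^p$, and hence has $s=p$ and least period $p$. The full space $\mathbb R^q$ is a clock of size $q$ and step $0$.

**Proposition 6.** *Let $Q\ge2$. Suppose that for every prime $q\le Q$ there is a clock $\mathcal U_q$ of length $q$, size $n_q$ and step $\delta$. Then for every $p\ge2$ there is a clock of length $p$, size $1+\sum_{q\le Q}n_q$ and step $\delta+\log p/(2\vartheta(Q))$.*

*Proof.* For $f\in\mathbb R^q$ define $f^\sharp\in\mathbb R^p$ by
$$
f^\sharp(t)=f\bigl((t+1-p)\bmod q\bigr),\qquad 0\le t<p.
$$
Let $\mathcal U$ be spanned by $\mathbf e_0$ and all the spaces $\mathcal U_q^\sharp$. It contains $\mathbf 1$. Since each $\mathcal U_q$ contains the unit vector at $0$, it also contains the function
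$$
G(t)=\frac1{\vartheta(Q)}\sum_{q\le Q,\ q\,\mid\,p-1-t}\log q .
$$
Put $\gamma=\log p/\vartheta(Q)$. Then $G(p-1)=1$, and $0\le G(t)\le\gamma$ for $t<p-1$. Thus $\mathbf e_0\mathbf P=\mathbf e_{p-1}$ is within distance $\gamma/2$ of $G-(\gamma/2)\mathbf 1\in\mathcal U$.

Let $f$ be one of the spanning $0/1$-vectors of $\mathcal U_q$. The vectors $f^\sharp\mathbf P$ and $(f\mathbf P)^\sharp$ agree for $t<p-1$, so their difference is $0$ or $\pm\mathbf e_{p-1}$. The latter vector is within $\delta$ of $\mathcal U_q^\sharp$. Hence $\operatorname{dist}(f^\sharp\mathbf P,\mathcal U)\le\delta+\gamma/2$. ∎

Repeating a row changes neither the error nor the defect. A cycle with at most $N$ neurons can therefore be regarded as having exactly $N$.

**Corollary 1.** *(a) For every $p\ge2$ there is an $N\times p$ cycle with $s=p$ and*
$$
\varepsilon\le(1+o(1))\frac{\log p}{\sqrt{N\log N}},
$$
*where $o(1)\to0$ as $N\to\infty$, uniformly in $p$.*

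*(b) There is an absolute constant $c>0$ such that, whenever $N,p\ge2$, $0<\tau\le1$ and $\log p\le c\tau^3N/\log N$, some $N\times p$ cycle has $s=p$ and $\varepsilon\le\tau$.*

*Proof.* (a) Use the clocks $\mathbb R^q$ and the largest integer $Q$ with $1+\sum_{q\le Q}q\le N$. Then $\vartheta(Q)\sim Q\sim\sqrt{N\log N}$. Apply Proposition 6 and Lemma 4.

(b) Put $\delta=\tau/4$ and $Q=C\delta^{-1}\log p$, with a large absolute constant $C$. Applied to the spaces $\mathbb R^q$, Proposition 6 gives a clock of step $\delta$ and size $O(\delta^{-2}\log^2p)$. This holds for every length $p\ge2$. Use these clocks, with prime lengths $q\le Q$, in a second application. The result has step $2\delta$ and size
$$
O\Bigl(\frac Q{\log Q}\,\delta^{-2}\log^2Q\Bigr)=O(\tau^{-3}\log p\,\log Q).
$$
If $c$ is small enough, then $Q\le N$ and this size is at most $N$. Lemma 4 gives error at most $4\delta=\tau$. ∎

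**Example 2.** The primes below $100$ have sum $1060$, and $\vartheta(100)>83$. Thus $1061$ neurons carry a cycle of length $10^6$ with transition error below $0.17$, although none of its Fourier columns vanishes.

## 5. Error–Defect Relations

### 5.1. The Least Error for a Given Defect

**Definition 5.** Let $\varepsilon_k(N)$ be the infimum of $\varepsilon(\Sigma)$ over all cycles, of any length, with $N$ neurons and defect at least $k$.

**Theorem 2 (Sharp Error–Defect Relation).** *Let $N\to\infty$.*

*(a) For every fixed odd $k$,*
$$
\log\frac1{\varepsilon_k(N)}=\frac{N\log N}{2(k+1)}+O_k(N).
$$
*In particular, $\varepsilon_1(N)=e^{O(N)}N^{-N/4}$. For fixed even $k\ge2$, the left-hand side lies between $\frac{N\log N}{2(k+1)}-O_k(N)$ and $\frac{N\log N}{2k}+O_k(N)$.*

*(b) If $k=k(N)\to\infty$ and $\log k\le N^{o(1)}$, then*
$$
\log\frac1{\varepsilon_k(N)}=(1+o(1))\,\frac{N+k}{2k}\,\log N .
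$$

*Proof.* Since $1\le r\le N$, Theorem 1(a) implies
$$
\varepsilon(\Sigma)\ge2(N+j)^{-(N+j)/(2j)}\qquad(1\le j\le d(\Sigma)).\tag{8}
$$

(a) For even $k$, the upper bound follows from (8) with $j=k$. For odd $k$, use Theorem 1(b) if $d(\Sigma)=k$, and (8) with $j=k+1$ if $d(\Sigma)>k$.

For the lower bound, use (5) with $T=k$ and $\kappa=1$. Let $n$ be the largest Hadamard order with $(k+1)(2n+7)+1\le N$. Then $n=N/(2k+2)-O_k(N/\log N)$, and
$$
\log\frac1{\varepsilon_k(N)}\ge n\log\frac n4-\log2=\frac{N\log N}{2(k+1)}-O_k(N).
$$

(b) The upper bound follows from (8) with $j=\min\{k,\lfloor N\log N\rfloor\}$. Indeed, $\log(N+j)\sim\log N$ and $(N+j)/j\sim(N+k)/k$. For the lower bound we may pass to subsequences, and so assume that $k/N$ has a limit $\rho\in[0,\infty]$.

Suppose that $\rho=0$. Put $T=\lceil\min\{\sqrt k,\log N\}\rceil$ and $\kappa=\lceil k/T\rceil$. Then $T\to\infty$ and $k\le T\kappa=(1+o(1))k$. Let $n$ be the largest Hadamard order with $(T+1)(2n+7)+\kappa\le N$. We have
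$$
n\sim\frac N{2T},\qquad\log n\sim\log N,\qquad\frac n\kappa\sim\frac N{2k}\to\infty .
$$
By (5), $\log(1/\varepsilon_k(N))\ge(1-o(1))\frac N{2k}\log N$, as required.

Suppose that $0<\rho<\infty$. Fix $a,b$ with $b/a>\rho$. Take the ladder of Proposition 5 with the largest permitted $n\le N/\log N$, so that $n\ge2^{-b}N/\log N$. Apply Proposition 3 with $T=\lceil k/\kappa\rceil$. The defect is at least $k$, and the number of neurons is at most
$$
T(m+1-\kappa)+b(m+1)=(a\rho/b+o(1))N,
$$
which is less than $N$ for large $N$. The error is at most $N^{-(a+b)/(2b)+o(1)}$. Letting $b/a$ decrease to $\rho$ gives the bound.

Finally, suppose that $\rho=\infty$. Corollary 1(a) with $p=N+k$ gives defect at least $k$ and error at most $N^{-1/2+o(1)}$. ∎

**Remark 2.** The cycles used in part (a), and in part (b) when $k=o(N)$, have length $O(N)$. By Remark 1, the same asymptotic formulas hold in these cases for the error $\varepsilon^+$ of the pseudoinverse rule.

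### 5.2. The Largest Defect for a Given Error

For $\tau<1$, let $D(N,\tau)$ be the largest defect of a cycle with $N$ neurons and transition error at most $\tau$. By Proposition 1, this is the number of additional neurons needed, in the worst case, to make such a cycle admissible.

**Theorem 3 (Transition at Error $N^{-1/2}$).** *Let $N\to\infty$.*

*(a) For fixed $\alpha>1/2$,*
$$
D(N,N^{-\alpha})=\Bigl(\frac1{2\alpha-1}+o(1)\Bigr)N .
$$

*(b) For large $N$, and for every fixed $A>1$,*
$$
D\Bigl(N,\frac1{\sqrt{N\log N}}\Bigr)<N\log N,\qquad D\Bigl(N,A\sqrt{\frac{\log N}N}\Bigr)\ge N^{A-o(1)} .
$$

*(c) For fixed $0<\alpha<1/2$,*
$$
N^{\max\{1/2-\alpha,\ 1-3\alpha\}-o(1)}\le\log D(N,N^{-\alpha})\le N^{1-\alpha+o(1)} .
$$

*Proof.* (a) For fixed $\rho>0$, Theorem 2(b) gives $\varepsilon_{\lceil\rho N\rceil}(N)=N^{-(1+\rho)/(2\rho)+o(1)}$. This is eventually below $N^{-\alpha}$ if $\rho<1/(2\alpha-1)$, and eventually above it if $\rho>1/(2\alpha-1)$.

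(b) For $j=\lceil N\log N\rceil$, the right-hand side of (8) is $(2e^{-1/2}+o(1))(N\log N)^{-1/2}$. Since $2e^{-1/2}>1$, the first inequality follows. For the second, use Corollary 1(a) with $p=\lfloor N^{A'}\rfloor$, where $1<A'<A$ is arbitrary. The defect is at least $p-N$.

(c) The lower bound follows from the two parts of Corollary 1, again using $d\ge p-N$. The upper bound is Proposition 2 with $j=\lfloor N^\alpha/3\rfloor$. ∎

**Remark 3.** The least period of $\Sigma$ is the order of $\mathbf P$ on the lattice $\mathcal W\cap\mathbb Z^p$, which has rank $s$. The largest finite order in $GL_s(\mathbb Z)$ is $\exp((1+o(1))\sqrt{s\log s})$ (Levitt and Nicolas, 1998). Cycles with error at most $N^{-\alpha}$, $\alpha>1/2$, therefore have least period $\exp(O_\alpha(\sqrt{N\log N}))$. By contrast, Corollary 1(b) shows that any fixed positive tolerance $\tau$ permits every period up to $\exp(c\tau^3N/\log N)$.

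## 6. Discussion and Conclusion

The Fourier criterion for admissibility is the zero-error case of a quantitative law. It remains exact up to error $e^{O(N)}N^{-N/4}$. Beyond that threshold, the number of extra Fourier columns is governed by Theorem 2, and it stays linear in $N$ at every error $N^{-\alpha}$ with $\alpha>1/2$. Above $N^{-1/2}$, a cycle can nearly satisfy its transition conditions even though every admissible extension has superpolynomially many neurons. These statements concern the transition conditions only. They do not address the attractivity of the cycles in continuous time.

Some gaps remain. Theorem 3(b) locates the transition only up to a logarithmic factor, and the exponents in Theorem 3(c) do not match. For fixed even $k$, Theorem 2(a) leaves the leading constant between $1/(2k+2)$ and $1/(2k)$.

The last gap is related to a number-theoretic problem. Let $p$ be an odd prime, $\eta$ a nonconstant binary row, $\zeta\ne1$ a $p$-th root of unity, and $\mu=|\sum_t\eta(t)\zeta^t|$. The cycle with rows $\eta,\eta\mathbf P,\dots,\eta\mathbf P^{p-3}$ has defect $2$, by Propositions 7 and 8 of Zhang et al. (2013a). Using the real polynomial $(x^p-1)/((x-\zeta)(x-\bar\zeta))$ as an approximate recurrence shows that its error is at most $2\mu/|\zeta-\bar\zeta|\le p\mu/2$. Lowering the constant $1/4$ for $k=2$ would thus give $\mu\ge p^{-cp}$ for some $c<1/4$ and all large $p$. We are not aware of such a bound for sums of roots of unity (see Myerson, 1986; Konyagin and Lev, 2000).

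## Appendix A. Hadamard Matrices, Primes and Random Signs

A Hadamard matrix of order $n$ is a binary matrix with $H^TH=nI$. Such matrices exist for all powers of two, and for $n=q+1$ when $q\equiv3\pmod4$ is prime (Paley, 1933). The number of these primes up to $x$ is $\frac12\operatorname{li}(x)+O(x/\log^3x)$. Hence the largest Hadamard order not exceeding $x$ is $x-O(x/\log x)$. The prime number theorem also gives $\vartheta(Q)\sim Q$ and $\sum_{q\le Q}q\sim Q^2/(2\log Q)$. See Davenport (2000) for the prime number estimates.

For independent uniform signs $\sigma_i$ and real numbers $a_i$, the inequality of Hoeffding (1963) states that
$$
\Pr\Bigl(\Bigl|\sum_ia_i\sigma_i\Bigr|>\delta\Bigr)\le2\exp\Bigl(-\frac{\delta^2}{2\sum_ia_i^2}\Bigr).
$$

## References

Achlioptas, D. (2003). Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. System Sci.*, 66, 671–687.

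Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18, 3–15.

Alon, N., & Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79, 133–160.

Chossat, P., & Krupa, M. (2016). Heteroclinic cycles in Hopfield networks. *J. Nonlinear Sci.*, 26; arXiv:1411.3909.

Davenport, H. (2000). *Multiplicative Number Theory* (3rd ed.). Springer.

Gencic, T., Lappe, M., Dangelmayr, G., & Güttinger, W. (1990). Storing cycles in analog neural networks. In *Parallel Processing in Neural Systems and Computers*. North-Holland.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7, 484–492.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA*, 79, 2554–2558.

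Karp, R. M., & Rabin, M. O. (1987). Efficient randomized pattern-matching algorithms. *IBM J. Res. Develop.*, 31, 249–260.

Konyagin, S. V., & Lev, V. F. (2000). On the distribution of exponential sums. *Integers*, 0, A1.

Kumar, A., Khina, A., Mallmann-Trenn, F., & Natale, E. (2026). Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611.

Levitt, G., & Nicolas, J.-L. (1998). On the maximum order of torsion elements in $GL(n,\mathbb Z)$ and $\mathrm{Aut}(F_n)$. *J. Algebra*, 208, 630–642.

Muscinelli, S. P., Gerstner, W., & Brea, J. (2017). Exponentially long orbits in Hopfield neural networks. *Neural Comput.*, 29, 458–484.

Myerson, G. (1986). How small can a sum of roots of unity be? *Amer. Math. Monthly*, 93, 457–459.

Paley, R. E. A. C. (1933). On orthogonal matrices. *J. Math. and Phys.*, 12, 311–320.

Personnaz, L., Guyon, I., & Dreyfus, G. (1986). Collective computational properties of neural networks: new learning mechanisms. *Phys. Rev. A*, 34, 4217–4228.

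Zhang, C., Dangelmayr, G., & Oprea, I. (2013a). Storing cycles in Hopfield-type networks with pseudoinverse learning rule: admissibility and network topology. *Neural Networks*, 46, 283–298; arXiv:1211.4520.

Zhang, C., Dangelmayr, G., & Oprea, I. (2013b). Storing cycles in Hopfield-type networks with pseudoinverse learning rule: retrievability and bifurcation analysis. arXiv:1308.5201.
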